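# The Limits of Minimax Aggregation over Infinite Classes of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani and Freund solved the game of combining finitely many classifiers from their error rates and unlabeled data, and asked whether the method extends to infinite classes. We determine when the value of their game can be approached from finite data, uniformly over distributions. The answer depends on a parameter $d$, the isolation dimension, which can be infinite when the VC dimension is two. If $d$ is infinite, every learner fails, even with unlimited unlabeled data. If $d$ is finite, their algorithm succeeds, because every instance has optimal weights of norm at most $d^{(1/2+o(1))d}$. The optimal number of labels is $\Theta(d/\epsilon^2)$ for every binary class. For abstaining classifiers the worst case is $\Theta(d\log d/\epsilon^2)$, and we construct classes that need the logarithm.

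**Keywords:** Ensemble aggregation, minimax, specialists, sample complexity

## 1. Introduction

Consider a predictor that knows the error rate of every classifier in an ensemble $\mathcal H$, and sees how they all vote on an unlabeled test set. Balsubramani and Freund (2015a) found its best worst-case strategy. It clips a nonnegative combination of the votes, and can do far better than any member of $\mathcal H$.

The error rates must be estimated from labeled data. If $\mathcal H$ has finite VC dimension, they can all be estimated at once, so one might expect the theory to carry over to every VC class. Two ensembles on the positive integers show that it does not.

In ensemble A, classifier $h_i$ predicts $-1$ at the point $i$ and $+1$ elsewhere. Aggregation helps here: if the test points are $1,2,3$ and all are positive, then $h_1,h_2,h_3$ each err once, and their vote never errs. We will see that with $m$ labeled examples one can come within $O(1/\sqrt m)$ of the value of the game, under any distribution.

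Ensemble B adds one classifier, the constant $-1$, and has VC dimension two. The sum of this constant and $h_i$ vanishes everywhere except at $i$. Exact error rates therefore reveal individual labels, and no fixed number of labeled examples can replace them.

We show that this ability to single out points is the only obstacle, and we quantify it up to constant factors. This settles the statistical part of the question on infinite classes in Balsubramani and Freund (2015a, Section 8), with the value of the game as the benchmark. Our results include the abstaining "specialists" that they also ask about.

Section 2 fixes notation. Section 3 gives the optimal rates, and Section 4 analyzes the original algorithm. Section 5 interprets the results and identifies the binary classes on which learning fails. Sections 6–8 cover computation, related work and open problems. The proofs are in the appendices.

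## 2. Preliminaries

Let $\mathcal H\subseteq\{-1,0,1\}^{\mathcal X}$ contain a nonzero function. We take $\mathcal X$ countable to avoid questions of measurability. A vote of $0$ is an abstention, and $\mathcal H$ is **binary** if no member abstains. We say that $h$ **touches** $x$ if $h(x)\ne0$.

A **weighting** is a finitely supported vector $\sigma\ge0$ indexed by $\mathcal H$. Its ensemble prediction is $f_\sigma=\sum_h\sigma_hh$, and these functions form the **cone** of $\mathcal H$. Write $[a]_+=\max(a,0)$ and $\operatorname{clip}(a)=\max(-1,\min(1,a))$. The letters $c,C$ denote positive absolute constants.

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn i.i.d. from $\mathcal D$. The training set $S$ has $m$ of them. The test set $U=(x_1,\dots,x_n)$ has hidden labels. Put $\operatorname{corr}_{\mathcal D}(g)=\mathbb E[yg(x)]$, and define $\operatorname{corr}_S$ and $\operatorname{corr}_U$ by empirical averages.

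Given lower bounds $b_h\le\operatorname{corr}_U(h)$, Theorem 2 of Balsubramani and Freund (2015a) states that
$$
\max_{g\in[-1,1]^n}\ \min_{\substack{z\in[-1,1]^n\\ \frac1n\sum_jz_jh(x_j)\ge b_h\ \forall h}}\frac{z^\top g}{n}
=\sup_{\sigma\ge0}\Big\{b^\top\sigma-\frac1n\sum_j\big[|f_\sigma(x_j)|-1\big]_+\Big\}.\tag{1}
$$
Clipping an optimal ensemble prediction gives an optimal $g$. Their proof does not use the signs of the $b_h$. It covers infinite $\mathcal H$ if we merge classifiers that agree on $U$ and take the supremum of their bounds.

With exact correlations, the value is
$$
V_{\mathcal D}=\sup_{\sigma\ge0}\ \mathbb E_{\mathcal D}\Big[yf_\sigma(x)-\big[|f_\sigma(x)|-1\big]_+\Big].\tag{2}
$$
We write $V_U$ when $\mathcal D$ is the empirical distribution of the test set with its true labels.

A **learner** receives $S$ and the entire marginal distribution of $x$, and outputs $g:\mathcal X\to[-1,1]$. The minimax **regret** is
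$$
R_m(\mathcal H)=\inf_{\text{learners}}\ \sup_{\mathcal D}\ \big(V_{\mathcal D}-\mathbb E\operatorname{corr}_{\mathcal D}(g)\big).
$$
Such a learner can simulate any transductive method by placing its query point in a fresh unlabeled sample. Also $\mathbb EV_U\ge V_{\mathcal D}$. So lower bounds on $R_m$ apply in the transductive setting for every $n$.

## 3. The Game over an Infinite Class

**Definition 1 (Isolation Dimension).** A finite set $T\subseteq\mathcal X$ is **isolated** if, for each $x\in T$, some function in the cone is nonzero at $x$ and zero on $T\setminus\{x\}$. The **isolation dimension** $d$ of $\mathcal H$ is the supremum of the sizes of isolated sets.

Ensemble A has $d=3$, since a nonzero weighting can produce a tie at only two points. Ensemble B has $d=\infty$.

**Theorem 2 (Optimal Regret).** For every $m\ge1$:

- **(a)** Every class has $R_m\ge\frac1{80}\min\{1,\sqrt{d/m}\}$. This includes $d=\infty$.
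- **(b)** Every binary class has $R_m\le C\sqrt{d/m}$.
- **(c)** Every class has $R_m\le C\sqrt{d\log(2d)/m}$.
- **(d)** For each finite $d\ge1$, some class of isolation dimension $d$, not depending on $m$, has $R_m\ge c\min\{1,\sqrt{d\log(2d)/m}\}$.

Thus the regret of a class is either of order $m^{-1/2}$ or bounded away from zero. There are no intermediate rates.

Part (a) is a standard testing argument. The main work is to show that it is tight for binary classes, and that abstention can cost a logarithmic factor and no more. The upper bounds are attained by maximizing $\operatorname{corr}_S(\operatorname{clip}f_\sigma)$ over all weightings. Finite $d$ does not bound the pseudo-dimension of these functions. For increasing thresholds $d=2$, yet the cone contains every increasing step function.

## 4. Bounding the Optimal Weighting

The original algorithm sees the labels only through $b$. In (1), errors in $b$ are multiplied by $\|\sigma\|_1$, so we need to bound this norm.

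**Theorem 3 (Bounded Weights).** If $d<\infty$, then on every labeled test set, $V_U$ is attained by a weighting with
$$\|\sigma^*\|_1\le W(d):=90\,d^{\,d/2+5}.$$
Conversely, some binary classes of isolation dimension at most $d$ have test sets on which every optimal weighting has norm at least $d^{(1/2-o(1))d}$.

The bound depends on neither the number of classifiers nor the number of examples. The converse follows from known results on threshold gates.

By Lemma 7 below, the sets $\{h=1\}$ and the sets $\{h=-1\}$ have VC dimension at most $d$. Uniform convergence gives, with probability at least $1-\delta$,
$$
\sup_h|\operatorname{corr}_S(h)-\operatorname{corr}_U(h)|\le\epsilon:=C\sqrt{\frac{d+\ln(1/\delta)}{\min(m,n)}}.
$$
Set $b_h=\operatorname{corr}_S(h)-\epsilon$. On this event the true labels are feasible in (1), and $b_h\ge\operatorname{corr}_U(h)-2\epsilon$. Substituting $\sigma^*$ into (1) gives the following.

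**Corollary 4.** With probability at least $1-\delta$, the Balsubramani–Freund predictor has test correlation at least $V_U-2W(d)\epsilon$.

So whenever any learner can approach the value uniformly over distributions, the original algorithm does.

## 5. Interpretation and Discussion

### 5.1 Two Obstructions

On $k$ ordered points, let $e_j$ be the $j$th unit vector. Let $\theta_j$ equal $+1$ on the first $j$ points and $-1$ on the rest. The **stumps** are the vectors $\pm\theta_0,\dots,\pm\theta_k$. The **star** consists of $\mathbf 1$ and the vectors $2e_j-\mathbf 1$. Ensemble B is a negated star.

**Theorem 5.** A binary class has $d=\infty$ if and only if, for every $k$, either $\mathcal H$ or $-\mathcal H$ contains the stumps or the star on some $k$ points.

In that case $R_m=1$ for every $m$. This holds even if we allow only distributions on which $y=f_\sigma(x)$ exactly, for a weighting supported on classifiers of nonnegative correlation.

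These distributions are the most favorable ones in the original analysis: the game promises zero error, and nothing is clipped. Still, no learner can guarantee any advantage over random guessing. Intervals, decision stumps and halfspaces all have $d=\infty$.

### 5.2 Majority Votes and Margins

Let $\nu$ be the supremum of the sizes of sets $T$ on which the cone is all of $\mathbb R^T$. This is the VC dimension of weighted majority votes, with ties disallowed.

**Observation 6.** For binary classes, $\nu\le d\le2\nu+1$.

A sample has value $1$ exactly when some weighting has $yf_\sigma(x)\ge1$ throughout it. Theorem 3 therefore gives a gap in the possible margins. If $\nu<\infty$, every sample separated by a vote is separated by one with normalized margin at least $1/W(2\nu+1)$.

### 5.3 The Role of the Assumptions

If $\mathcal H=-\mathcal H$, the cone is a linear space and $d$ is its dimension. Finite $d$ then forces $|\mathcal H|\le3^d$. So the value is unattainable for every infinite class closed under negation. Infinite classes can succeed only because the constraints in (1) are one-sided.

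The restriction to votes in $\{-1,0,1\}$ also matters. For infinite $\mathcal X$, the class $\{\frac12,1\}^{\mathcal X}$ has $d=1$, but Lemma 11 gives $R_m\ge1/80$ for all $m$.

## 6. Computational Issues

The adversary in (1) solves a linear program with $O(n)$ variables. With $b$ as in Section 4, finding a violated constraint means minimizing a linear function of $h$ on $S\cup U$. Given an exact oracle for this task, the ellipsoid method solves the program and its dual in polynomial time (Grötschel et al., 1988).

The learner in Theorem 2 avoids the factor $W(d)$, but solves a nonconvex problem. We make no efficiency claim for it.

## 7. Related Work

Balsubramani and Freund (2015b) extended the game to specialists. They rescale each specialist by its coverage, which leaves the cone unchanged. An and Dasgupta (2024) studied finite ensembles under log loss. They bound the effect of errors in $b$ by their size times the norm of the optimal weights, which depends on the instance. Corollary 4 uses the same perturbation step, and Theorem 3 makes it uniform.

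The closest combinatorial work is by Alon et al. (2023). They observe that a symmetric class of full rank on a sample can realize all its labelings, which anticipates our negative result for symmetric classes. They also introduce the $\gamma$-VC dimension, whose limit as $\gamma\to0$ is $\nu$. Da Cunha et al. (2026) show that it governs the sample complexity of boosting at margin $\gamma$. Our setting assumes neither a margin nor realizability, and allows abstention. Definition 1 resembles the star number of Hanneke and Yang (2015), applied to the cone and centered at zero.

For $p$ classifiers, determinant bounds of order $p^{p/2}$ on weights are classical (Muroga, 1971) and essentially tight (Håstad, 1994; Alon and Vu, 1997). Theorem 3 replaces $p$ by $d\le p$. Mukherjee et al. (2013) show that weights in boosting can be exponential with abstention and unbounded with real-valued votes.

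Our proofs borrow several devices. Sampling at dyadic rates to leave one survivor is from Valiant and Vazirani (1986). Random sets at all dyadic sizes appear in the broadcast lower bound of Alon et al. (1991). We also use maximum-volume submatrices (Goreinov and Tyrtyshnikov, 2001) and a Ramsey argument in the spirit of Balogh and Bollobás (2005).

## 8. Conclusions and Open Problems

The value of the aggregation game is uniformly attainable exactly when the isolation dimension is finite, and in that case the original algorithm attains it. Some questions remain:

- Can the rates in Theorem 2 be achieved in polynomial time with the oracle of Section 6?
- Which combinatorial property decides where a given class of specialists lies between $d$ and $d\log d$?
- What replaces $d$ for real-valued votes?

## Appendix A. Proof of Theorem 2

We may **reorient** a point by negating its label and all votes on it. This changes neither $d$ nor $R_m$. On a finite set the cone is finitely generated, hence closed.

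### A.1 The Structure of Optimal Weightings

**Lemma 7.** As $f$ ranges over the cone, the sets $\{f>0\}$ have VC dimension at most $d$. So do the sets $\{f<0\}$.

*Proof.* Let the first family shatter $T$. Suppose some $e_x$ lies outside the cone restricted to $T$. Then there is a vector $a$ with $a_x<0$ and $a^\top f\ge0$ throughout the cone. But a function that is positive exactly where $a$ is negative has $a^\top f<0$. So every $e_x$ lies in the cone, and $T$ is isolated. The second family is symmetric. ∎

**Lemma 8.** Suppose $\mathbf 1$ is interior to the cone restricted to $T$. If a function in the cone equals a negative constant on $I\subseteq T$, then the cone restricted to $I$ is $\mathbb R^I$. In particular $|I|\le d$.

*Proof.* On $I$, the cone contains $-\mathbf 1$ and a neighborhood of $\mathbf 1$. It therefore contains a neighborhood of $0$. ∎

Call $\sigma$ **basic** if $|f_\sigma|=1$ on some set $T$ for which the matrix $A=(h(x))_{x\in T,\,h\in\operatorname{supp}\sigma}$ is square and nonsingular. The zero weighting counts as basic.

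**Lemma 9.** Let each $\phi_j:\mathbb R\to\mathbb R$ be bounded above, and affine on each of $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$. Then a basic weighting maximizes $\sum_{j\le n}\phi_j(f_\sigma(x_j))$.

*Proof.* Keep one classifier for each restriction to the $x_j$. The hyperplanes $f_\sigma(x_j)=\pm1$ cut the orthant of weightings into finitely many pointed polyhedra. On each, the objective is affine and bounded above, so it is maximized at a vertex. At a vertex with $k$ positive coordinates, $k$ of the equations $f_\sigma(x_j)=\pm1$ hold and are linearly independent on those coordinates. ∎

Call a classifier **heavy** if $\sigma_h>1$, and **light** if $0<\sigma_h\le1$.

**Lemma 10.** A basic weighting has at most $4d^2$ heavy classifiers. Its light classifiers have total weight at most $28d^3$.

*Proof.* Reorient so that $A\sigma=\mathbf 1$. Since $A$ is nonsingular and these weights are positive, $\mathbf 1$ is interior to the cone on $T$. By Lemma 8, each column of $A$ has at most $d$ entries equal to $-1$. A heavy column $h$ also has at most $d$ entries equal to $+1$, because $f_\sigma-\sigma_hh$ equals $1-\sigma_h<0$ there.

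A nonzero term of $\det A$ assigns to each column $h$ a distinct row $x(h)$ that it touches. Say that $h\ne h'$ *conflict* if one touches the other's row. The rows of a conflict-free set are isolated, so such a set has size at most $d$.

Among $k$ heavy columns there are at most $(2d-1)k$ conflicts. Turán's theorem gives a conflict-free set of size at least $k/(4d-1)$, so $k\le4d^2$. Heavy columns therefore touch at most $8d^3$ rows.

Let $\mu$ be the total light weight, and let $Q(x)$ be the light weight voting $-1$ at $x$. Then $\sum_xQ(x)\le d\mu$. If no heavy column touches $x$, the total weight touching $x$ is $1+2Q(x)$.

Discard each light $h$ whose row $x(h)$ is touched by a heavy column. This removes weight at most $8d^3$. Select each remaining light $h$ independently with probability $\lambda\sigma_h$, where $\lambda=1/(6d)$. Summing over the remaining $h$, the expected number of conflicts is at most
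$$\lambda^2\sum_h\sigma_h\big(1+2Q(x(h))\big)\le3d\lambda^2\mu=\lambda\mu/2.$$
Deleting one member of each conflict shows that $d\ge\lambda(\mu-8d^3)-\lambda\mu/2$. Hence $\mu\le28d^3$. ∎

### A.2 The Lower Bound: Part (a)

After reorientation, the cone on an isolated set contains the nonnegative orthant. So (a) follows from the next lemma, an application of Assouad's method.

**Lemma 11.** If the cone on some $N$ points contains $\{\frac12,1\}^N$, then $R_m\ge\frac1{80}\min\{1,\sqrt{N/m}\}$.

*Proof.* Let $\eta=\frac1{10}\min\{1,\sqrt{N/m}\}$, and draw $s\in\{\pm1\}^N$ uniformly. Let $x$ be uniform on the points, with $\mathbb E[y\mid x]=\eta s_x$. Using $f=(3+s)/4$ in (2) gives $\mathbb E_sV_{\mathcal D}\ge\eta/4$.

Flipping one coordinate $s_x$ changes the law of $S$ by KL divergence $\frac mN\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2m/N$. By Pinsker's inequality, the total variation distance is at most $1/8$. Every learner therefore has $\mathbb E[s_xg(x)]\le1/8$ for each $x$, and expected correlation at most $\eta/8$. ∎

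### A.3 Binary Classes: Part (b)

Fix $x_1,\dots,x_m$ and independent uniform signs $\xi_j$. Put $\operatorname{Rad}(G)=\mathbb E\sup_{g\in G}|\frac1m\sum_j\xi_jg(x_j)|$. We use these standard facts (Vershynin, 2018; the last is from Maurer, 2016).

- A family of VC dimension at most $k$, where $k\ge1$, has at most $\binom{N+k}k$ traces on $N$ points. Its indicators have $\operatorname{Rad}\le C\sqrt{k/m}$.
- $\operatorname{Rad}$ is subadditive under sums and unions, and does not increase under averaging.
- If $\Psi$ is $\Lambda$-Lipschitz and $\Psi(0)=0$, the functions $\Psi(g_1,\dots,g_k)$ with $g_i\in G_i$ have $\operatorname{Rad}\le C\Lambda\sum_i\operatorname{Rad}(G_i)$.

Let $G=\{\operatorname{clip}f_\sigma:\sigma\ge0\}$. Since $ya-[|a|-1]_+\le y\operatorname{clip}(a)$, we have $V_{\mathcal D}\le\sup_{g\in G}\operatorname{corr}_{\mathcal D}(g)$. By symmetrization, maximizing $\operatorname{corr}_S$ over $G$ has regret at most $4\,\mathbb E\operatorname{Rad}(G)$. For both (b) and (c), it remains to bound $\operatorname{Rad}(G)$.

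Weightings of norm at most $2$ contribute $O(\sqrt{d/m})$, by Lemma 7 and the facts above.

For the others, fix $t\in(-1,1)$. We claim that the sets $\{f_\sigma>t\}$ with $\|\sigma\|_1\ge2$ have VC dimension less than $4d$. Suppose they shatter a set $T$ of size $4d$. Increase $t$ slightly, so that $0<|t|<1$ and the finitely many witnesses meet every open orthant around $t\mathbf 1$.

Then $t\mathbf 1$ is interior to their convex hull. In particular $t\mathbf 1=f_\sigma$ on $T$ for some $\|\sigma\|_1\ge2$. Reorient so that $t>0$. By Lemma 8, each $h$ equals $-1$ on at most $d$ points of $T$. Being binary, it has average at least $1/2$ on $T$. Hence $t\ge\|\sigma\|_1/2\ge1$, a contradiction.

The identity $\operatorname{clip}f=-1+\int_{-1}^1\mathbb 1\{f>t\}\,dt$ now gives $\operatorname{Rad}(G)=O(\sqrt{d/m})$. ∎

### A.4 Specialists: Part (c)

By Lemma 9 with $\phi_j=\pm\xi_j\operatorname{clip}$, we may restrict to basic weightings. We will write $\operatorname{clip}f_\sigma$ as a fixed Lipschitz function of four averages over VC classes.

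Write $f=f_\sigma$ and $\tau_h=\min(\sigma_h,1)$. Let $L=1+\lceil\log_2(32d^3)\rceil$, so that $\sum_h\tau_h\le2^{L-1}$ by Lemma 10. Draw independent batches $B_1,\dots,B_{2L}$ of classifiers as follows. For $j\le L$, batch $B_j$ contains a heavy $h$ when an independent Poisson variable of mean $2^{j-L}\tau_h$ is positive. Batch $B_{L+j}$ is drawn in the same way from the light classifiers.

Call $x$ **resolved** if the first batch touching it has exactly one member $h$ touching it, and either $h$ is heavy or $h(x)f(x)\le0$. Let $Z$ be the set of resolved points.

**Step 1.** *As $\sigma$, the batches and $t\in(0,1)$ vary, each of the families $Z$, $Z\cap\{f>t\}$ and $Z\cap\{f<-t\}$ has VC dimension $O(dL)$.*

Call the set of points touched by a finite set of classifiers a *region*. A set shattered by regions is isolated, so regions have VC dimension at most $d$. We need two more facts about them.

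First, on any finite ground set, at most $\binom{k+d}d$ regions have size $k$. For such a region $\Gamma$, choose a minimal set $I_\Gamma$ outside $\Gamma$ that meets every region not contained in $\Gamma$. By minimality, for each $x\in I_\Gamma$ some region meets $I_\Gamma$ only in $x$. So $I_\Gamma$ is isolated, and $|I_\Gamma|\le d$. For regions of size $k$, we have $\Gamma'\cap I_\Gamma=\emptyset$ exactly when $\Gamma'=\Gamma$. Bollobás's (1965) theorem says that a system of set pairs with this property, of sizes at most $k$ and $d$, has at most $\binom{k+d}d$ pairs.

Second, let $E(B)$ be the set of points touched by at least two members of $B$. These sets have VC dimension $O(d)$. To see this, split $B$ into two random parts, four times independently. Each split detects a given point of $E(B)$, in that both parts touch it, with probability at least $1/2$. No other point is ever detected. So on any $N$ points, $E(B)$ differs in at most $N/16$ places from some set $\bigcup_{i\le4}(\Gamma_i\cap\Gamma_i')$ built from eight regions. A Hamming ball of radius $N/16$ has at most $2^{N/2}$ elements. Shattering thus requires $2^N\le\binom{N+d}d^82^{N/2}$, which gives $N=O(d)$. Let $d'=O(d)$ be an upper bound on both this dimension and $d$.

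Now count traces on $N$ points. Let layer $j$ consist of the points first touched by $B_j$, and let $k_j$ be its size. Put $u_j=\sum_{h\in B_j}h$. On layer $j$, our three sets are determined by $E(B_j)$ and the signs of
$$u_j,\qquad f,\qquad f+tu_j,\qquad\text{and, if } j\le L,\quad f-tu_j.$$
Indeed, $u_j=\pm1$ on the layer outside $E(B_j)$, so the first two signs determine $Z$. At a resolved point with $f\ne0$, one of the listed functions equals $f-t\operatorname{sgn}f$. All the listed functions lie in the cone, the last because heavy weights exceed $t$.

Given the earlier layers and $k_j$, layer $j$ is a region of the remaining points, so it has at most $\binom{k_j+d'}{d'}$ possibilities. The same bound holds for the trace of $E(B_j)$ on it. By Lemma 7, it also holds for each of the eight sets describing the four signs. With $\ell=2Ld'$, the number of traces is at most
$$
\sum_{k_1+\dots+k_{2L}\le N}\ \prod_j\binom{k_j+d'}{d'}^{10}\le\binom{N+2L}{2L}\binom{N+\ell}{\ell}^{10}\le\binom{N+\ell}{\ell}^{11}.
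$$
This is less than $2^N$ once $N\ge C\ell$, which proves Step 1.

Define $q(x)=\Pr(x\in Z)$ and
$$
r=q\cdot\operatorname{clip}f=\int_0^1\mathbb E\big[\mathbb 1_{Z\cap\{f>t\}}-\mathbb 1_{Z\cap\{f<-t\}}\big]\,dt.
$$
By Step 1, both range over classes with $\operatorname{Rad}=O(\sqrt{dL/m})$.

**Step 2.** *Let $M(x)=\sum_h\sigma_h|h(x)|$. If $q(x)<1/30$, then $M(x)\le2$ or $|f(x)|\ge M(x)/2$.*

Suppose $M(x)>2$ and $|f(x)|<M(x)/2$. If a heavy classifier touches $x$, consider the heavy batches. Otherwise consider the light ones. Let $\mu\in[1,2^{L-1}]$ be the total $\tau$-weight of the classifiers of that kind touching $x$.

At least a quarter of $\mu$ belongs to classifiers that would resolve $x$. In the heavy case all of it does. In the light case, each sign of vote has weight at least $(M-|f|)/2>M/4$.

Choose $j\le L$ with $\lambda=2^{j-L}\mu\in[\frac12,1]$, and consider the $j$th batch of that kind. All earlier batches miss $x$ with probability at least $e^{-\lambda}$. With probability at least $\lambda e^{-\lambda}/4$, the Poisson counts at $x$ in this batch sum to one, and that count belongs to a resolving classifier. So $q(x)\ge\lambda e^{-2\lambda}/4\ge e^{-2}/4>1/30$.

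**Step 3.** *We recover $\operatorname{clip}f$ at the remaining points.*

Give each classifier an independent exponential clock of rate $\sigma_h$. Let $a(x)$ be the vote of the first classifier touching $x$ whose clock rings, or $0$ if none rings by time $1$. Then $a$ is the sign of a function in the cone: give weight $2^{-i}$ to the $i$th classifier to ring by time $1$. With the convention $0/0=0$, put
$$w=\mathbb E|a|=1-e^{-M},\qquad v=\mathbb Ea=wf/M.$$
By Lemma 7, these range over classes with $\operatorname{Rad}=O(\sqrt{d/m})$.

The function $\rho(w)=\min\{-\ln(1-w),2\}/w$ extends to a bounded Lipschitz function on $[0,1]$. Put
$$\psi=\operatorname{clip}(v\rho(w))=\operatorname{clip}\big(f\min(M,2)/M\big).$$
This equals $\operatorname{clip}f$ in both cases of Step 2, hence wherever $q<1/30$. So at every point,
$$\operatorname{clip}f=\psi+\frac{r-q\psi}{\max(q,1/30)}.$$
The right side is a fixed Lipschitz function of the bounded variables $(q,r,v,w)$, and it vanishes at zero. Therefore $\operatorname{Rad}(G)=O(\sqrt{dL/m})$. ∎

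### A.5 The Logarithm Is Necessary: Part (d)

We build points at many scales, in such a way that any weighting can cancel on only about a constant number of them. The following lemma is the reason.

**Lemma 12.** Let $Y,Y_0,Y_1,Y_1',Y_2,Y_2',\dots$ be i.i.d., nonnegative and finitely supported. Let $\Sigma_r=\sum_{i=1}^r(Y_i-Y_i')$. For an absolute constant $C_1$,
$$\sum_{r=1,2,4,\dots}\Pr\big(Y>0,\ -Y\le Y_0+\Sigma_r\le0\big)\le C_1.$$

*Proof.* Let $\kappa(\lambda)=\mathbb E\min\{(Y_1-Y_1')^2/\lambda^2,1\}$. Esseen's (1968) inequality states that $\sum_{i=1}^rY_i$ lies in any given interval of length $\lambda$ with probability at most $C/\sqrt{r\kappa(\lambda)}$. By conditioning, the same holds for $\Sigma_r$. Truncating the symmetric summands at $\lambda$ and applying Chebyshev's inequality also gives $\Pr(|\Sigma_r|\ge\lambda)\le r\kappa(\lambda)$.

Condition on $Y_0=a$ and $Y=b>0$. The event becomes $\Sigma_r\in[-a-b,-a]$.

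If $b\le2a$, its probability is at most $\min\{r\kappa(a),\,2C/\sqrt{r\kappa(a)}\}$. The sum over dyadic $r$ is $O(1)$.

If $b>2a$, its probability is at most $\min\{1,\,C/\sqrt{r\kappa(b)}\}$. The sum is $O(1+\ln(1/\kappa(b)))$. Put $\alpha(b)=\Pr(Y_1\ge b)$ and $\beta(b)=\Pr(Y_1<b/2)$, so that $\kappa(b)\ge\alpha(b)\beta(b)/4$. Given $Y=b$, this case has probability $\beta(b)$. Its total contribution is therefore at most
$$C\,\mathbb E\Big[\beta(Y)\Big(1+\ln\frac1{\alpha(Y)}+\ln\frac1{\beta(Y)}\Big)\Big].$$
We have $\beta\ln(1/\beta)\le1$. Also $\Pr(\alpha(Y)\le u)\le u$ for all $u\ge0$, so $\mathbb E\ln(1/\alpha(Y))\le1$. The contribution is $O(1)$. ∎

**The class.** Let $J\ge1$ and $K=4^{J+1}$. For each $r\in\{1,2,4,\dots,2^{J-1}\}$, create $K^2$ points, making $N=JK^2$ in all.

Each point $x$ of scale $r$ independently draws a uniform sequence of $2r+2$ distinct indices from $\{1,\dots,K\}$. Call the first one $\pi(x)$. Row $x$ of an $N\times K$ matrix $A$ equals $+1$ at the next $r+1$ indices, $-1$ at the last $r$, and $0$ elsewhere. The classifiers are
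$$h_{i,P}(x)=A_{xi}+\mathbb 1\{x\in P\},\qquad i\le K,\quad P\subseteq\pi^{-1}(i).$$
Their values lie in $\{-1,0,1\}$ because $A_{x,\pi(x)}=0$.

Every row of $A$ sums to $1$. So for any set $P$ of points, $\sum_ih_{i,P\cap\pi^{-1}(i)}=1+\mathbb 1_P$. The cone thus contains $\{\frac12,1\}^N$, and Lemma 11 applies. It remains to choose $A$ and $\pi$ so that the isolation dimension is $O(K^2)$.

**From isolated sets to cancellations.** Every function in the cone has the form $A\omega+\zeta$, where $\omega\in\mathbb R_{\ge0}^K$ and $0\le\zeta_x\le\omega_{\pi(x)}$. Call $x$ *active* for $\omega$ if
$$\omega_{\pi(x)}>0\quad\text{and}\quad-\omega_{\pi(x)}\le(A\omega)_x\le0.$$

Let $T$ be isolated by functions $f_x=A\omega^x+\zeta^x$, and let $\Omega$ be the union of the supports of the $\omega^x$. On $T_0=\{x\in T:\pi(x)\notin\Omega\}$, all the $\zeta^x$ vanish. The rows of $A$ indexed by $T_0$ are therefore independent, so $|T_0|\le K$.

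Choose $T_1\subseteq T$ of size at most $K$ such that $\omega=\sum_{x\in T_1}\omega^x$ has support $\Omega$. The function $\sum_{x\in T_1}f_x$ vanishes on $T\setminus T_1$. So every point of $T\setminus(T_0\cup T_1)$ is active for $\omega$, and there are at least $|T|-2K$ such points.

**Few points are active.** Fix $\omega$. Since $2r+2\le\sqrt K$, that many independent uniform indices are distinct with probability at least $1/2$. Apply Lemma 12 with $Y$ a uniformly chosen coordinate of $\omega$. The expected number of active points is at most $2C_1K^2$.

This number is a sum of independent indicators, so its exponential has mean at most $e^{4C_1K^2}$. It therefore exceeds $(4C_1+4)K^2$ with probability at most $e^{-4K^2}$.

For every possible choice of indices, activity depends on $\omega$ only through the signs of the $3^K$ linear forms with coefficients in $\{-1,0,1\}$. These forms have at most $(2\cdot3^K+1)^K\le e^{3K^2}$ sign patterns on $\mathbb R^K$. Take a union bound over one representative of each pattern. For some choice of $A$ and $\pi$, no $\omega$ has more than $(4C_1+4)K^2$ active points. The isolation dimension is then at most $C_2K^2$, for an absolute constant $C_2$.

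Given large $d$, take the largest $J$ with $C_2K^2\le d$. Then $N\ge cd\log d$. To make the dimension exactly $d$, add new points on which the old classifiers abstain, each with one specialist that touches only it. For bounded $d$, use only such points and apply part (a). ∎

## Appendix B. Miscellaneous Proofs

**Proof of Theorem 3.** By Lemma 9, some basic $\sigma$ is optimal. Reorient so that $A\sigma=\mathbf 1$, and put $K=2(d+1)$. Among square submatrices $A_{I,B}$ of order at most $d+1$, choose one that maximizes
$$|\det A_{I,B}|\prod_{h\in B}\frac{\sigma_h}K.$$
The empty submatrix is allowed and has value $1$. So $\Delta=|\det A_{I,B}|$ is a positive integer.

Compare with the submatrices obtained by deleting a row $x$ and a column $h$. By Cramer's rule, $|(A_{I,B}^{-1})_{hx}|\le\sigma_h/K$. The vector $\chi=2A_{I,B}^{-1}\mathbf 1$, extended by zeros, thus satisfies $|\chi_h|\le\sigma_h$. So $\sigma-\chi$ is a weighting, and its prediction is $-1$ on $I$. Lemma 8 gives $|I|\le d$.

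For $h\notin B$, the columns $B\cup\{h\}$ are independent. Adding $h$ and a suitable row to $A_{I,B}$ gives a nonsingular integer matrix of order at most $d+1$. By maximality, $\sigma_h\le K\Delta$. Lemma 10 now gives
$$\mu:=\sum_{h\notin B}\sigma_h\le4d^2K\Delta+28d^3\le44d^3\Delta.$$

By Hadamard's inequality, $\Delta\le d^{d/2}$, and the entries of $A_{I,B}^{-1}$ have magnitude at most $d^{d/2}/\Delta$. The entries of $A_{I,B}\sigma_B$ have magnitude at most $1+\mu$. Hence
$$\|\sigma\|_1\le\mu+d^2\,\frac{d^{d/2}}\Delta\,(1+\mu)\le90\,d^{\,d/2+5}.$$

For the converse, Alon and Vu (1997) give threshold functions on $\{\pm1\}^k$ for which every integer representation has a weight of magnitude at least $k^{(1/2-o(1))k}$. Label the cube by such a function. Let $\mathcal H$ consist of the $k$ coordinates and a constant, signed as in one strict representation. Its isolation dimension is at most $k+1$, and $V_U=1$.

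Every optimal $\sigma$ has $yf_\sigma(x)\ge1$ everywhere. Rounding $(k+1)\sigma$ to the nearest integers then gives an integer representation, which proves the bound. ∎

**Proof of Observation 6.** Clearly $\nu\le d$. Let $T$ be isolated, and reorient so that the cone contains the nonnegative orthant of $\mathbb R^T$. Then $\mathbf 1$ is interior to it. A function isolating $x$ has a nonzero weighting and sums to zero on $T\setminus\{x\}$. So some binary $h$ equals $-1$ on at least $(|T|-1)/2$ points. Lemma 8 gives $\nu\ge(|T|-1)/2$. ∎

**Proof of Theorem 5.** The cones of the stumps and of the star contain every $e_j$. So either configuration on $k$ points gives $d\ge k$.

Conversely, let $d=\infty$. By Observation 6, there are arbitrarily large sets $T$ on which the cone is $\mathbb R^T$. Order such a set, and color each $k$-subset by the set of patterns that $\mathcal H$ realizes on it. Ramsey's theorem gives a homogeneous subset of size $6k+2$. On this subset, any pattern of length $k$ that occurs as a subsequence of some classifier is realized on every $k$-subset.

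Divide the subset, in order, into $2k$ points, a point $x$, another $2k$ points, a point $x'$, and a final $2k$ points. Since the cone is the whole space, some $h$ has $h(x)>h(x')$. By pigeonhole, $h$ contains a subsequence
$$\alpha^k,\ +,\ \beta^k,\ -,\ \gamma^k$$
for some signs $\alpha,\beta,\gamma$, where exponents denote repetition.

Call a subsequence $s^k,-s,s^k$ a *spike*. If $\alpha=\gamma$, then $h$ contains a spike. If $(\alpha,\gamma)=(-,+)$, it contains one for either value of $\beta$. In the remaining case it contains $+^k,-^k$. Likewise, a classifier with $h(x)<h(x')$ contains a spike or $-^k,+^k$.

If no spike occurs, we obtain all the stumps. Otherwise, after possibly negating $\mathcal H$, we obtain every $2e_j-\mathbf 1$. Some classifier has positive sum on the subset, so we also obtain $\mathbf 1$. This completes the star.

Finally, take $k$ even and let $x$ be uniform on the $k$ points. Use the labels $z=\sum_{i\le k/2}s_i(e_{2i-1}-e_{2i})$, where the $s_i$ are independent uniform signs. We have
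$$
z=\frac12\sum_is_i\,(2\theta_{2i-1}-\theta_{2i-2}-\theta_{2i})
\qquad\text{and}\qquad
z=\sum_{j:z_j=1}(2e_j-\mathbf 1)+\Big(\frac k2-1\Big)\mathbf 1.
$$
The classifiers $s_i\theta_{2i-1}$, and $2e_j-\mathbf 1$ with $z_j=1$, have positive correlation with $z$. The classifiers $\pm\theta_{2i}$ and $\mathbf 1$ have correlation zero. So in either configuration, $z$ is an ensemble prediction of the required kind, and $V_{\mathcal D}=1$.

A test label is independent of $S$ unless its pair of points appears in $S$. That happens with probability at most $2m/k$, so every learner has expected correlation at most $2m/k$. Letting $k\to\infty$ gives $R_m\ge1$, and the prediction $g=0$ gives $R_m\le1$. ∎
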